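# EXPONENTIAL LOWER BOUNDS AND PSPACE-COMPLETENESS FOR ASYMMETRIC LEAST SQUARES BASELINE CORRECTION WITH STRONG ASYMMETRY AND STRONG SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the worst-case behavior of Eilers' asymmetric least squares method for removing the baseline of a spectrum. Antoniadis, Bigot, Lambert-Lacroix and Letué reported from experience that the method can be slow and can fail to converge. We consider its standard form, with second differences, $n$ equally spaced channels and unit starting weights. We show that there are absolute constants $p_0,\lambda_0,c>0$ such that, for every asymmetry parameter $p\le p_0$, every smoothing parameter $\lambda\ge\lambda_0$ and all large $n$, some convergent run lasts at least $2^{cn/\lambda^{1/4}}$ iterations. For fixed parameters in this range the longest convergent run therefore has length $2^{\Theta(n)}$. If they are rational, deciding convergence is PSPACE-complete. Both results come from making the method simulate a cellular automaton through the choice of the spectrum alone. Our $p_0$ and $\lambda_0$ are far from the values used in practice. For $p\le0.01$ and $\lambda\ge10^4$ we prove less, namely that the method cycles on an explicit spectrum with five channels.

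*Key words:* baseline correction, Whittaker smoother, expectiles, semismooth Newton method, iteration complexity, cellular automata.

## 1 Introduction

A raw time-of-flight mass spectrum is the sum of a series of peaks, a slowly varying baseline and noise. The baseline inflates the peaks and has to be subtracted before spectra are compared. Since the peaks point upwards, it is natural to fit a smooth curve that pays little attention to the observations lying above it.

Eilers [6] does this by alternating two operations. The Whittaker smoother [5] is applied with the current weights. Each channel then receives a small weight $p$ if it lies above the fit, and the weight $1-p$ otherwise. The method is widely used, and software normally stops it after a few dozen iterations at most [7]. Antoniadis *et al.* [1] prefer penalized quantile regression splines. In their Remark 2.1 they observe, as a matter of experience, that Eilers' procedure takes many iterations and sometimes does not converge. They give no example or bound.

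We determine how far these two observations can be strengthened when the penalty uses second differences, $p$ is sufficiently small and $\lambda$ is sufficiently large. For fixed parameters in this range, a convergent run can be exponentially long, which matches the trivial upper bound up to a constant in the exponent. For rational parameters, predicting whether a run converges is as hard as any problem solvable in polynomial space. In contrast, with first differences the method always stops within $n+2$ iterations.

Section 2 presents the method, reviews related work and states the results. Section 3 describes the simulation on which they rest, and Section 4 discusses their limits. The proofs are collected in the Appendix.

## 2 Baseline correction by asymmetric least squares

### 2.1 Mathematical presentation

Let $y\in\mathbb R^n$ be the spectrum, $0<p<1/2$, $q=1-p$ and $\lambda>0$. Write $(\Delta z)_i=z_{i-1}-2z_i+z_{i+1}$ for $2\le i\le n-1$, and $K=\lambda\Delta^T\Delta$. The target baseline $z^*$ is the minimizer of the strictly convex criterion

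$$\sum_{i=1}^n\left\{p\,(y_i-z_i)_+^2+q\,(z_i-y_i)_+^2\right\}+\lambda\|\Delta z\|_2^2, \tag{1}$$

a penalized form of the expectile criterion of Newey and Powell [13]. Starting from $W_0=I$, Eilers' iteration computes

$$z^{(k)}=(W_k+K)^{-1}W_k\,y,\qquad (W_{k+1})_{ii}=\begin{cases}p&\text{if } y_i>z_i^{(k)},\\ q&\text{otherwise,}\end{cases} \tag{2}$$

where $W_{k+1}$ is diagonal. A channel of weight $q$ is called *heavy*. The residual for weights $W$ is $R_Wy$, where $R_W=(W+K)^{-1}K$.

The matrices $W_1,W_2,\dots$ take at most $2^n$ values, and each determines the next. Moreover, $z^{(k+1)}=z^{(k)}$ holds exactly when $z^{(k)}$ satisfies the first-order condition for (1). Hence a run either satisfies $z^{(k)}=z^*$ for all $k\ge2^n$, or ends in a nontrivial cycle.

### 2.2 Worst-case behavior

Iteration (2) is the full-step semismooth Newton method for a piecewise linear system, and we first recall what is known about that method. It is monotone for M-matrices; see Hintermüller *et al.* [11] and Brugnano and Casulli [3]. Radons and Rump [14] prove termination within $n+1$ steps for several matrix classes, one of them tridiagonal. Cycles were constructed by Ben Gharbia and Gilbert [2] and by Griewank *et al.* [10]. Chen and Xia [4] make the latter cycles reachable from the natural starting point by adding a coordinate whose sign never changes. We also use coordinates of this kind.

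The results closest in form to ours concern other algorithms. They are the exponential lower bounds for policy iteration [8] and $k$-means [16], and the PSPACE-completeness results for the simplex method [9] and $k$-means [15]. The idea of programming an algorithm through its input comes from that literature. All these constructions are free to design a matrix, a graph or a point configuration. In (2) the pentadiagonal matrix $K$ and the starting weights are prescribed, and only the right-hand side can be chosen. We know of no earlier superpolynomial lower bound or hardness result for (2).

**Theorem 2.1** *There are absolute constants $p_0,\lambda_0,c>0$ such that the following holds whenever $0<p\le p_0$ and $\lambda\ge\lambda_0$.*

*(a) For every $n\ge\lambda^{1/4}/c$ there is a spectrum $y\in\mathbb N^n$ on which (2) converges, although*

$$\|z^{(k)}-z^*\|_\infty\ge1\qquad\text{for all } 1\le k\le 2^{cn/\lambda^{1/4}}.$$

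*For fixed $p$ and $\lambda$, the entries of $y$ are bounded by a polynomial in $n$.*

*(b) If $p$ and $\lambda$ are fixed rational numbers, it is PSPACE-complete to decide whether (2) converges on a given integer spectrum.*

**Remark 2.1** *The order of the differences matters. With first differences, $(W+K)^{-1}$ has nonnegative entries and the argument of [3, 11] applies. For $k\ge1$,*

$$(W_{k+1}+K)(z^{(k+1)}-z^{(k)})=(W_{k+1}-W_k)(y-z^{(k)})\le0 .$$

*Thus the fits decrease, the heavy sets shrink from $W_2$ on, and $z^{(n+2)}=z^*$.*

**Remark 2.2** *The difficulty lies in the iteration and not in the criterion. The map*

$$z\mapsto(qI+K)^{-1}\big[qz+\min\{p(y-z),\,q(y-z)\}\big]$$

*fixes $z^*$ and is a Euclidean contraction with ratio $1-p/q$. For fixed $p$ and $\lambda$, on the spectra of Theorem 2.1(a), it goes from $0$ to within distance $1/2$ of $z^*$ in $O(\log n)$ steps.*

### 2.3 An illustrative example

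Failure to converge already occurs for ordinary parameter values, including the defaults $p=0.01$ and $\lambda=10^6$ of [7].

**Proposition 2.1** *Let $y=(0,154,21,0,10)$, $0<p\le0.01$ and $\lambda\ge10^4$. The heavy set of $W_1$ is $\{1,3,4,5\}$. From $W_2$ on, the heavy sets repeat the cycle $\{1,4,5\}$, $\{4\}$, $\{1,3,4\}$.*

A cycle of this type will serve as the clock in our construction.

## 3 Simulation of cellular automata

A cellular automaton has cells $1,\dots,N$, each holding a symbol from a finite alphabet. A rule $\Phi$ replaces all symbols simultaneously. The new symbol of cell $j$ is a function of its *neighborhood* $(x_{j-1},x_j,x_{j+1})$, with a fixed boundary mark in place of a missing neighbor. We write $x^{k+1}=\Phi x^k$.

The alphabet contains a halting symbol $\dagger$ and at least one other symbol. A run is *synchronous with halting time* $T\in\{1,2,\dots,\infty\}$ if no cell holds $\dagger$ before time $T$ and all cells hold it from time $T$ on.

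**Theorem 3.1** *Fix a rule $\Phi$, and let $1/\delta$ be an integer that is sufficiently large in terms of $\Phi$. Let $0<p\le\delta^5$, $\lambda\ge\delta^{-16}$ and $\ell=\lceil\lambda^{1/4}\rceil/\delta$. Consider a synchronous run on $N\ge2$ cells with halting time $T$, and let $(N+1)\ell\le n<(N+2)\ell$. Then there is $y\in\mathbb N^n$ such that*

$$\|z^{(k)}-z^*\|_\infty\ge1\quad(1\le k\le T),\qquad z^{(k)}=z^*\quad(k\ge T+4).$$

*This remains true if each entry of $y$ is changed by at most $1$. For fixed $\Phi,\delta,p,\lambda$, the entries of $y$ are bounded by a polynomial in $n$. If moreover $p$ and $\lambda$ are rational, $y$ is computable from $x^0$ and $n$ in polynomial time.*

### 3.1 Chains of levers

We use the classical picture of a smoothing spline as a beam tied to the data by springs. Short pieces of the beam behave like rigid levers, and the long pieces between them couple their slopes weakly.

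A *chain* has levers $j=1,\dots,N$. Lever $j$ carries a finite set $\mathcal S_j$ of springs. Spring $a$ has a position $s_a$, a mass $\mu_a>0$ and a level $r_a\ne0$. Each lever has two *anchors*, which are springs of mass $1/2$ and level $-1000$ at the positions $\pm1$. A *state* is a set $E$ of *engaged* springs containing all anchors. The rest state is $E^*=\{a:r_a<0\}$.

Put $\mathbf v(s)=(1,s)^T$ and $\mathbf e=(0,1)^T$, and identify a line $h_j(s)=\alpha_j+b_js$ with $(\alpha_j,b_j)^T$. Given $0<\kappa\le1/12$, the *lines of the state* $E$ solve

$$\sum_{a\in\mathcal S_j\cap E}\mu_ah_j(s_a)\mathbf v(s_a)+\kappa(Jb)_j\,\mathbf e=\sum_{a\in\mathcal S_j}\mu_a\big(1_E(a)-1_{E^*}(a)\big)r_a\mathbf v(s_a), \tag{3}$$

where $(Jb)_j=\sum_{j':|j'-j|=1}(2b_j+b_{j'})$. In the successor of $E$, a spring $a\in\mathcal S_j$ is engaged if and only if $h_j(s_a)\ge r_a$.

Let $\|\cdot\|$ denote the largest Euclidean norm over the levers. The anchors contribute the identity matrix to the left side of (3), the other springs contribute a positive semidefinite matrix, and $|(Jb)_j|\le6\|h\|$. So for any right side $f$ the system has a unique solution, and

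$$\|h\|\le2\|f\|. \tag{4}$$

**Lemma 3.1** *For every rule $\Phi$ there are $\kappa\in(0,1/12]$, $\gamma\in(0,1)$ and $C$ with the following property. For each synchronous run on $N\ge2$ cells with halting time $T$, there is a chain with at most $C$ springs per lever, $|s_a|\le32$, $\mu_a\le C$ and $30\le|r_a|\le C$. Let $E_1$ consist of all its springs, and let $E_{k+1}$ be the successor of $E_k$. Then every $E_k$ contains the anchors, and its lines $h^{(k)}$ satisfy:*

1. *$|h_j^{(k)}(s_a)-r_a|\ge\gamma$ for all $k$, $j$ and $a\in\mathcal S_j$;*
2. *$h_j^{(k)}(0)\ge30$ for all $j$ and $1\le k\le T$;*
3. *$E_k=E^*$ for $k\ge T+4$.*

*The chain has rational data and is computable from $x^0$ in polynomial time.*

### 3.2 Outline of the construction

Three strong springs keep each lever in a cycle of period three. The symbol of cell $j$ is stored as a very small additional torque on lever $j$. Through the coupling, the slope of that lever identifies the whole neighborhood of the cell.

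The slope is read by light springs, each of which is almost exactly at its switching point in one phase of the cycle. In the next phase the lever has moved away, so the status of such a spring produces a definite force. Suitable masses make these forces add up to the torque of the next symbol. This is the principle of the clocked comparators in a flash analog-to-digital converter. One of the strong springs is also placed at its switching point, which lets the halting symbol stop the clock.

Finally, each spring is realized by a group of channels. The remaining channels receive data that freeze their weights and make the unit-weight fit engage every spring.

## 4 Discussion

For small $p$ and large $\lambda$, Theorem 2.1 rules out any subexponential bound on the convergent runs of (2). Unless P = PSPACE, it also rules out a polynomial-time test for convergence. The examples do not rely on ties, since they survive perturbations of the data.

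We have not optimized $p_0$ and $\lambda_0$, and the values given by the proof are extreme. At $p=0.01$ we prove cycling but no exponential lower bound. The spectra are adversarial and say nothing about the typical number of iterations. We also leave open differences of order three or more, and the best dependence of the exponent on $\lambda$.

## Mathematical appendix

### A.1 Proof of Lemma 3.1

Implied constants depend only on $\Phi$. We take $\kappa$ rational and sufficiently small, and put $\epsilon=\kappa^2$ and $\gamma=\kappa^4$. Phases $t$ are counted modulo 3.

**The clock.** Give each lever three springs $a_0,a_1,a_2$ of mass 1, at the positions $-8,-4,4$. The levels of $a_1$ and $a_2$ are $900$ and $227$. The level of $a_0$, specified below, will be $-31+O(\kappa)$.

In *phase* $t$, the spring $a_t$ is the only clock spring whose status differs from that in $E^*$. The engaged clock springs in phases $0,1,2$ are thus $\emptyset$, $\{a_0,a_1\}$ and $\{a_0,a_2\}$. With anchors and clock springs only, (3) reads

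$$(\mathcal A_th)_j:=M_th_j+\kappa(Jb)_j\mathbf e=|r_{a_t}|\,\mathbf v(s_{a_t}),$$

$$M_0=I,\qquad M_1=\begin{pmatrix}3&-12\\-12&81\end{pmatrix},\qquad M_2=\begin{pmatrix}3&-4\\-4&81\end{pmatrix}.$$

For $\kappa=0$ and $r_{a_0}=-31$, the solutions are the lines $H_t$ of Table 1.

Table 1: The lines of an isolated clock.

| $s$ | $-32$ | $-8$ | $-4$ | $-1$ | $0$ | $1$ | $4$ | $16$ |
|---|---|---|---|---|---|---|---|---|
| $H_0=31-248s$ | 7967 | 2015 | 1023 | 279 | 31 | −217 | −961 | −3937 |
| $H_1=300$ | 300 | 300 | 300 | 300 | 300 | 300 | 300 | 300 |
| $H_2=97+16s$ | −415 | −31 | 33 | 81 | 97 | 113 | 161 | 353 |

The table shows that the anchors stay engaged, that phase 0 leads to phase 1, and that phase 1 leads to phase 2. After phase 2, both $a_1$ and $a_2$ are disengaged, while $a_0$ is tied. If $a_0$ disengages, phase 0 follows. Otherwise the clock is at rest.

For $t=1,2$, let $(H_{t,j})_j$ solve the coupled equations above. Let $(H_{0,j})_j$ solve them with $r_{a_0}=H_{2,j}(-8)$ on lever $j$. By (4), $H_{t,j}=H_t+O(\kappa)$.

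**The signal.** Assign distinct powers of two to the pairs $(j\bmod3,\text{symbol})$, and let $\chi_j(\cdot)$ be the resulting code for cell $j$. For each $j$, let $\dagger$ have the smallest code.

For a configuration $x$, put $\chi=(\chi_j(x_j))_j$. The solution of $(\mathcal A_th)_j=\chi_j(x_j)\mathbf e$ is

$$h_j(s)=\beta_{t,j}(x)\,(s-c_t),\qquad \beta_t(x)=(S_tI+\kappa J)^{-1}\chi,$$

where $(c_0,c_1,c_2)=(0,-4,-4/3)$ and $(S_0,S_1,S_2)=(1,33,227/3)$. The Neumann series gives

$$\beta_{t,j}(x)=S_t^{-1}\chi_j(x_j)-\kappa S_t^{-2}(J\chi)_j+O(\kappa^2).$$

The first two terms depend only on the neighborhood of $j$, and we call their sum its *score*. The sum of the codes of the neighbors determines their symbols. Hence, for small $\kappa$, distinct neighborhoods have scores at least $\kappa/S_t^2$ apart.

The *thresholds* of $(t,j)$ are the midpoints between consecutive scores. For every threshold $\theta$, the number $\beta_{t,j}(x)$ lies on the same side of $\theta$ as the score, and

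$$|\beta_{t,j}(x)-\theta|\ge\kappa/(4S_t^2). \tag{5}$$

One threshold $\theta_j^\dagger$ of $(2,j)$ has below it exactly the neighborhoods with middle symbol $\dagger$.

**The comparators.** For each $t$, $j$, threshold $\theta$ of $(t,j)$ and $s\in\{-8,-1,16\}$, add to lever $j$ a spring at position $s$ with mass $\epsilon\mu(\theta,s)$. Its level will be $H_{t,j}(s)+O(\epsilon)$. We call it a comparator of *bank* $t$.

Let $\omega^-$ and $\omega^+$ be the neighborhoods with scores just below and just above $\theta$. Choose positive numbers $\mu(\theta,s)=O(1)$ such that

$$\sum_s\mu(\theta,s)\,\mathrm{sgn}(s-c_t)\,\big[H_{t,j}(s)-H_{t+1,j}(s)\big]\mathbf v(s)=\big[\chi_j(\Phi(\omega^+))-\chi_j(\Phi(\omega^-))\big]\mathbf e. \tag{6}$$

To see that this is possible, note from Table 1 that the three numbers $\mathrm{sgn}(s-c_t)[H_t(s)-H_{t+1}(s)]$ alternate in sign and have modulus at least 21. Since $17\mathbf v(-8)-24\mathbf v(-1)+7\mathbf v(16)=0$, the homogeneous equation has a positive solution. It suffices to add a bounded multiple of it to a bounded particular solution.

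Define the state $E(t+1,x)$ as follows.

- All clocks are in phase $t+1$.
- A comparator $(\theta,s)$ of bank $t$ on lever $j$ is engaged if and only if $(\beta_{t,j}(x)-\theta)(s-c_t)>0$.
- A comparator at $s$ of a bank $t'\ne t$ is engaged if and only if $H_t(s)>H_{t'}(s)$.

**The levels.** Suppose that the comparator levels have the form announced above and that $r_{a_0}=H_{2,j}(-8)+\epsilon r_j'$ with $r_j'=O(1)$. The lines $h$ of $E=E(t,x)$ satisfy

$$(\mathcal A_th)_j=|r_{a_t}|\mathbf v(s_{a_t})+\sum_a\mu_a\big[1_E(a)\,(r_a-h_j(s_a))-1_{E^*}(a)\,r_a\big]\mathbf v(s_a),$$

where the sum runs over the comparators of lever $j$. By (4) we get first $h=O(1)$ and then $h_j=H_{t,j}+O(\epsilon)$.

In the sum, replace $r_a$ and $h_j$ by their leading terms, at a cost of $O(\epsilon^2)$. Only the statuses in bank $t-1$ depend on $x$. Summing (6) for that bank over the thresholds below $\beta_{t-1,j}(x)$ shows that the sum equals

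$$\epsilon\big[f_{t,j}+\chi_j((\Phi x)_j)\,\mathbf e\big]+O(\epsilon^2).$$

Here $f_{t,j}=O(1)$ is determined by the masses and the lines $H_{t',j}$. It depends neither on $x$ nor on the $O(\epsilon)$ parts of the levels. We can therefore define, in this order,

$$L_t=\mathcal A_t^{-1}f_t\ \ (t=1,2),\qquad r_j'=L_{2,j}(-8)+\theta_j^\dagger(-8-c_2),\qquad L_0=\mathcal A_0^{-1}\big(f_{0,j}-r_j'\mathbf v(-8)\big)_j .$$

Give the comparator $(\theta,s)$ of bank $t$ on lever $j$ the level

$$r=H_{t,j}(s)+\epsilon\big[L_{t,j}(s)+\theta(s-c_t)\big]. \tag{7}$$

The level of $a_0$ is given by the same formula with $t=2$, $s=-8$ and $\theta=\theta_j^\dagger$. By (4), the lines of $E(t,x)$ are

$$h_j(s)=H_{t,j}(s)+\epsilon\big[L_{t,j}(s)+\beta_{t,j}(\Phi x)(s-c_t)\big]+O(\epsilon^2). \tag{8}$$

**The transitions.** Consider the state $E(t,x)$. For a comparator of bank $t$, and for $a_0$ when $t=2$, equations (7) and (8) give

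$$h_j(s)-r=\epsilon\,\big(\beta_{t,j}(\Phi x)-\theta\big)(s-c_t)+O(\epsilon^2).$$

By (5) and $|s-c_t|\ge1/3$, the main term has modulus at least a constant times $\kappa^3$. It therefore decides the sign, with margin at least $\gamma$. All other comparisons are decided by Table 1, with margin at least 20.

Thus the successor of $E(t,x)$ is $E(t+1,\Phi x)$, unless $t=2$ and $\Phi x$ contains $\dagger$. In a synchronous run, all cells then hold $\dagger$, so all clocks come to rest together. The lines of the resulting state are $O(\epsilon)$. As every level has modulus at least 30, the next state is $E^*$. Its lines vanish, and it is its own successor.

**The start.** Let $h$ be the lines of $E(0,x^0)$. Add to each lever two *starter* springs of mass 1, at the positions $-32$ and $0$. They are disengaged in all the states considered so far. Choose their levels so that

$$\sum_{a\in\mathcal S_j\setminus E(0,x^0)}\mu_a\big(h_j(s_a)-r_a\big)\mathbf v(s_a)=0. \tag{9}$$

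Up to $O(\kappa)$, the springs other than the starters contribute

$$2046\,\mathbf v(-8)+123\,\mathbf v(-4)-1188\,\mathbf v(4)=675.375\,\mathbf v(-32)+305.625\,\mathbf v(0).$$

The starter levels are therefore $8642.375+O(\kappa)$ and $336.625+O(\kappa)$. They are positive, so the starters do not enter (3) when disengaged. They also exceed the corresponding entries of Table 1 by more than 30, so the starters are disengaged in every successor above.

By (9), the same lines $h$ solve (3) when all springs are engaged. Hence $E_1$ has the lines and the successor of $E(0,x^0)$.

If $T$ is finite, let $k^*$ be the first multiple of 3 with $k^*\ge T$; otherwise let $k^*=\infty$. For $k\le k^*$, the lines of $E_k$ are those of $E(k-1,x^{k-1})$. If $k^*$ is finite, then $E_{k^*+2}=E^*$. This proves properties 1 to 3. All the data were obtained from $O(N)$ rational linear systems of size $O(N)$, nested to a bounded depth, and so are computable in polynomial time. ∎

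### A.2 Frozen channels and the unit-weight start

Let $A\subset\{4,\dots,n-3\}$ be nonempty and contain no two consecutive channels. Put $Q=\{2,n-1\}$, and let $P$ consist of the remaining channels. Call $W$ *admissible* if its weights are $p$ on $P$, $q$ on $Q$, and $p$ or $q$ on $A$.

**Lemma A.1** *If $p\le1/4$ and $\lambda\ge1$, there is a vector $y^\sharp$ such that:*

1. *$R_Iy^\sharp$ is positive on $P$ and negative on $A\cup Q$;*
2. *$R_Wy^\sharp$ is the same vector $\rho$ for all admissible $W$, and $\rho$ is positive on $P$, zero on $A$ and negative on $Q$.*

*For fixed $p$ and $\lambda$, the norm of $y^\sharp$ and the reciprocals of the nonzero entries of both residuals are polynomially bounded in $n$.*

**Proof.** Solve

$$-\lambda(\Delta\zeta)_i+\tfrac12 1_A(i)\,\zeta_i=1\quad(3\le i\le n-2),\qquad\zeta_2=\zeta_3,\quad\zeta_{n-1}=\zeta_{n-2}.$$

The matrix of this system is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Comparison with the constant 2 gives $\zeta_i\ge2$. Summing the equations gives $\sum_A\zeta_i=2(n-4)$, and partial sums give $|\zeta_{i+1}-\zeta_i|\le n$. Thus $\zeta_i\le2n+n^2$.

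Let $\tau,\tau'\ge0$. Choose $\zeta_1$ and $\zeta_n$ so that $\nu=\lambda\Delta\zeta$ satisfies

$$\nu_2=(\zeta_2-1)/2+\tau,\qquad\nu_{n-1}=(\zeta_{n-1}-1)/2+\tau'.$$

Then $\zeta_1,\zeta_n\ge2$. We have $(K\zeta)_i=\nu_{i-1}-2\nu_i+\nu_{i+1}$, with $\nu$ extended by zero. Also $\nu\ge-1$, with equality on $\{3,\dots,n-2\}\setminus A$. It follows that $K\zeta\ge0$ on $P$, and that $\zeta+K\zeta$ equals $0$ on $A$, $-2\tau$ at channel 2 and $-2\tau'$ at channel $n-1$.

For admissible $W$, put $\rho=(I-W)^{-1}(\zeta+K\zeta)$. This vector does not depend on $W$, and

$$(W+K)\rho=(I+K)(\rho-\zeta).$$

Suppose that $W\rho$ is orthogonal to the affine sequences, which form the kernel of $K$. Then $Ky^\sharp=(W+K)\rho$ has a solution, and $R_Wy^\sharp=\rho$, $R_Iy^\sharp=\rho-\zeta$. On $P$ we have $\rho\ge\zeta/q$, hence $\rho-\zeta\ge2p$. So all the signs are as required, provided that $\tau,\tau'>0$.

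It remains to choose $\tau$ and $\tau'$. Let $\zeta^0$ be the vector obtained for $\tau=\tau'=0$, and put

$$\Omega=2(q^2/p^2-1)-1/\lambda\ge15,\qquad\sigma=2+1/(\lambda\Omega)\in(2,2.1).$$

Since $K\zeta$ is orthogonal to every affine $\phi$, a direct calculation gives

$$\frac qp\langle W\rho,\phi\rangle=\sum_i\zeta_i^0\phi(i)-\Omega\big[\tau\phi(\sigma)+\tau'\phi(n+1-\sigma)\big].$$

This vanishes for all affine $\phi$ if

$$\tau'=\frac{\sum_i(i-\sigma)\zeta_i^0}{\Omega\,(n+1-2\sigma)}$$

and $\tau$ is given by the mirror formula. Now $\zeta_1^0\le1.5\zeta_2$, $\zeta_3=\zeta_2$ and $\zeta_4=\zeta_2-1/\lambda\ge\zeta_2/2$. The first four terms of the numerator therefore add up to at least $0.1\zeta_2\ge0.2$, and the others are positive. So $\tau'$, and likewise $\tau$, is positive and polynomially bounded, as is its reciprocal. A polynomially bounded $y^\sharp$ is obtained by summing $(W+K)\rho/\lambda$ four times. ∎

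### A.3 From the chain to the Whittaker smoother

Take the chain of Lemma 3.1 and the parameters of Theorem 3.1. Implied constants depend only on $\Phi$, and in particular not on $\delta,p,\lambda,N$. Put

$$B=\lceil\lambda^{1/4}\rceil,\qquad\ell=B/\delta,\qquad m=\frac{2\lambda}{\kappa\ell B^2},\qquad o_j=j\ell+\tfrac12 .$$

Then $\delta^{-3}\le\delta B\le m=O(\delta B)$.

Represent each spring $a\in\mathcal S_j$ by $\lceil m\mu_a\rceil$ even-numbered channels $i$ with $(i-o_j)/B=s_a+O(\delta)$. These groups can be taken disjoint, because a lever needs only $O(\delta B)$ channels. For small $\delta$ they lie within $33B$ of $o_j$. Let $A$ be their union.

For a state $E$, let $W_E$ be the admissible matrix that is heavy on the channels of exactly the engaged springs. Let $r^\circ$ equal $r_a$ on the channels of $a$ and $0$ on $P$. Choose its two values on $Q$ so that $W_{E^*}r^\circ$ is orthogonal to the affine sequences. We can then solve $Ky^\circ=(W_{E^*}+K)r^\circ$, and

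$$R_{W_E}y^\circ=r^\circ-\psi,\qquad\text{where }(W_E+K)\psi=F:=(W_E-W_{E^*})r^\circ. \tag{10}$$

**Lemma A.2** *If $\delta$ is small enough and $h$ denotes the lines of $E$, then $\psi_i=h_j\big((i-o_j)/B\big)+O(\delta)$ whenever $|i-o_j|\le33B$.*

**Proof.** Call the channels $o_j\pm\frac12$ *knots*. Write $\psi=g+u$, where $u$ vanishes at the knots and $Kg$ vanishes elsewhere. Let $\tilde h_j(s)=\tilde\alpha_j+\tilde b_js$ be the line, in the coordinate $s=(i-o_j)/B$, that agrees with $\psi$ at the two knots of $o_j$. Put $X=1+\|\tilde h\|$.

*The spline part.* The sequence $g$ is affine beyond the extreme knots. Between $o_j$ and $o_{j+1}$, with midpoint $\bar o$, the sequence $\Delta g$ is affine. Summation by parts over these $\ell$ channels gives

$$\sum(\Delta g)_i=\frac{\tilde b_{j+1}-\tilde b_j}{B},\qquad\sum(i-\bar o)(\Delta g)_i=\frac{\ell}{2B}(\tilde b_j+\tilde b_{j+1})-(\tilde\alpha_{j+1}-\tilde\alpha_j).$$

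Hence $\Delta g=O(X/(B\ell))$. So $g=\tilde h_j+O(\delta X)$ within $33B$ of $o_j$, and $g=O(X/\delta)$ everywhere. The same two identities show that this span contributes to $\lambda\|\Delta g\|_2^2$ the amount

$$\frac{\kappa m}{2}\left[(\tilde b_{j+1}-\tilde b_j)^2+\frac{3\ell^2}{\ell^2-1}\Big(\tilde b_j+\tilde b_{j+1}-2\delta(\tilde\alpha_{j+1}-\tilde\alpha_j)\Big)^2\right]. \tag{11}$$

*The remainder.* Let $u^I$ be the restriction of $u$ to a maximal interval $I$ without knots, extended by zero. Since knots come in adjacent pairs, the vectors $\Delta u^I$ have disjoint supports. If $D_i$ is the distance from $i$ to the nearest $o_j$, the Cauchy–Schwarz inequality gives $|u_i^I|\le D_i^{3/2}\|\Delta u^I\|_2$.

The vector $F$ is bounded and supported on $A$. Taking the inner product of the equation for $\psi$ with $u^I$ gives

$$\lambda\|\Delta u^I\|_2^2\le\langle F-W_Eg,u^I\rangle\le O(X)\left(mB^{3/2}+p\,\delta^{-1}\ell^{5/2}+\delta^{-1}\ell^{3/2}\right)\|\Delta u^I\|_2 .$$

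The three terms come from $A$, $P$ and $Q$. As $p\le\delta^5$ and $m\ge\delta B\ge\delta^{-3}$, the first term is the largest. Therefore $\|\Delta u^I\|_2=O(\delta XB^{-3/2})$. It follows that $\psi=\tilde h_j+O(\delta X)$ within $33B$ of $o_j$, and $\psi=O(X/\delta)$ everywhere.

*The lever equations.* Let $\phi$ be the sequence of the same type as $g$ whose line is $1$ or $s$ at $o_j$ and zero at every other center. It is $O(1/\delta)$ and is supported on $O(\ell)$ channels. Within $33B$ of each center it equals its line there, up to $O(\delta)$. Take the inner product of the equation for $\psi$ with $\phi/m$.

Since $\langle Ku,\phi\rangle=0$, formula (11) shows that the penalty contributes the corresponding component of $\kappa(J\tilde b)_j\mathbf e$, up to $O(\delta X)$. The channels of $P$ contribute $O(p\ell\delta^{-2}X/m)=O(\delta X)$. Those of $Q$ contribute $O(\delta^{-2}X/m)=O(\delta X)$. The channels of $A$ give the two sums in (3), again up to $O(\delta X)$.

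So $\tilde h$ solves (3) with an error $O(\delta X)$, and (4) gives $\|\tilde h-h\|=O(\delta X)$. As $\|h\|=O(1)$, for small $\delta$ this implies $X=O(1)$, and the lemma follows. ∎

### A.4 Proofs of the main results

**Proof of Theorem 3.1.** We have $\|R_W\|_2\le16\lambda/p$ for $W=I$ and for every admissible $W$, and $y^\circ$ can be taken polynomially bounded. By Lemma A.1 there is therefore a polynomially bounded $G$ such that $y'=y^\circ+Gy^\sharp$ has the following two properties, each with margin at least 1:

- $R_Iy'$ is positive on $P$ and negative on $A\cup Q$;
- for all admissible $W$, the residual $R_Wy'$ is positive on $P$ and negative on $Q$.

Run (2) on $y'$. By the first property, $W_1=W_{E_1}$. Suppose that $W_k=W_{E_k}$. By the second property, $W_{k+1}$ is admissible. By (10) and Lemmas A.1 and A.2, the residual on a channel of $a\in\mathcal S_j$ is

$$r_a-h_j^{(k)}(s_a)+O(\delta).$$

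Take $\delta$ so small that this error and the error in Lemma A.2 are below $\gamma/2$. Property 1 of Lemma 3.1 then gives $W_{k+1}=W_{E_{k+1}}$, and all residuals along the run have modulus at least $\gamma/2$.

The residual for $W_{E^*}$ is $r^\circ+G\rho$. Its signs reproduce $W_{E^*}$, so the corresponding fit is $z^*$. Consequently $z^{(k)}-z^*$ is the vector $\psi$ of the state $E_k$. By Lemmas 3.1 and A.2, it has an entry larger than 29 for $1\le k\le T$, and it vanishes for $k\ge T+4$.

Changing each entry of the data by at most 2 changes any of these residuals by at most $\Gamma=32\lambda\sqrt n/p$. Multiply $y'$ by a polynomially bounded integer exceeding $4\Gamma/\gamma$, round to integers, and add a constant to make all entries positive. For this spectrum, and for any other within distance 1 of it in each entry, all the signs used above are unchanged and the asserted bounds hold. For rational $p$ and $\lambda$, every step is rational linear algebra of polynomial size. ∎

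**Proof of Theorem 2.1.** We use the solution of the firing squad problem [12]. There is a finite rule, with a quiescent, a general and a firing symbol, having two properties. A row of quiescent cells remains quiescent. For every $N\ge2$, if cell 1 holds the general and all other cells are quiescent, then all cells show the firing symbol at the same later time, and none does so earlier.

A one-tape Turing machine confined to $N$ cells is a cellular automaton, in which the control state is stored in the scanned cell. Run the firing squad rule on a second track, initially quiescent. When the machine accepts, let it walk to cell 1, create the general there and stop. Identify all symbols whose second track is firing with $\dagger$, and let $\dagger$ persist. The resulting run is synchronous. Its halting time is finite exactly when the machine accepts, and it is at least the running time of the machine.

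For (a), take a machine that counts in binary on its $N$ cells and accepts on overflow, so that $2^{N-1}\le T<\infty$. Given $n\ge6\ell$, apply Theorem 3.1 with $N=\lfloor n/\ell\rfloor-1$. Then $T\ge2^{n/(2\ell)}$. Since $\ell\le2\lambda^{1/4}/\delta$, the claim holds with $c=\delta/12$.

For (b), fix a PSPACE-complete language and a machine deciding it in polynomial space. Make the machine loop instead of rejecting, and pad each input to the space bound. Theorem 3.1 produces in polynomial time a spectrum on which (2) converges if and only if the input is accepted. The problem also lies in PSPACE. Indeed, $W_k$ is described by $n$ bits, its successor is computable in polynomial time, and it suffices to perform $2^n$ steps and test for a fixed point.

Only two rules have been used. We choose one $\delta$ that serves both, and set $p_0=\delta^5$ and $\lambda_0=\delta^{-16}$. ∎

**Proof of Proposition 2.1.** Put $\eta=p/q\le1/99$. Table 2 lists the residuals $\bar r$ of the weighted least squares line, which corresponds to $\lambda=\infty$. Each row is checked by verifying that $\Delta\bar r=\Delta y=(-287,112,31)$ and that $W\bar r$ is orthogonal to the affine sequences.

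Table 2: Residuals of the weighted straight-line fits.

| Heavy set | $D$ | $D\bar r$ |
|---|---|---|
| unit weights | $5$ | $(-319,\ 518,\ -80,\ -118,\ -1)$ |
| $\{1,3,4,5\}$ | $35+15\eta$ | $(-161-3029\eta,\ 5180,\ 476-1276\eta,\ -308-872\eta,\ -7-3\eta)$ |
| $\{1,4,5\}$ | $26+23\eta+\eta^2$ | $(30-2933\eta-287\eta^2,\ 3984+1196\eta,\ 476-1276\eta,\ -120-1172\eta+112\eta^2,\ 90-355\eta+255\eta^2)$ |
| $\{4\}$ | $15+35\eta$ | $(-957-2233\eta,\ 1672+3508\eta,\ -4-796\eta,\ -1180\eta,\ 469-479\eta)$ |
| $\{1,3,4\}$ | $14+27\eta+9\eta^2$ | $(-63-1309\eta-1818\eta^2,\ 2072+3108\eta,\ 189-224\eta-765\eta^2,\ -126-532\eta-522\eta^2,\ -7-3\eta)$ |

Since $30-2933\eta-287\eta^2>0.34$, the signs give the stated sequence of heavy sets. It remains to show that they persist for $\lambda\ge10^4$.

Let $z$ be the fit, $r=y-z$ and $\nu=\lambda\Delta z$. Then $Wr=\Delta^T\nu$ and $(\Delta W^{-1}\Delta^T+\lambda^{-1}I)\nu=\Delta y$. So $\|\nu\|_2$ is at most its value at $\lambda=\infty$. There $\nu=(u_1,\,2u_1+u_2,\,u_5)$ with $u=W\bar r$. Hence

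$$\|\Delta z\|_\infty\le U/\lambda,\qquad U=3|u_1|+|u_2|+|u_5|.$$

The vectors $y$ and $z$ have the same weighted least squares line. By Jacobi's classical formula, this line is a convex combination of the lines through pairs of points $(i,z_i)$, $(j,z_j)$. At channel $k$, each of these differs from $z_k$ by at most $\frac12|(k-i)(k-j)|\,\|\Delta z\|_\infty\le6\|\Delta z\|_\infty$. Thus $\|r-\bar r\|_\infty\le6U/\lambda$.

In every row of Table 2 we have $U\le1500\min_i|\bar r_i|$; the largest ratio is 1476, in the first row. Since $6\cdot1500<10^4$, no sign changes. ∎
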